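\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\td}{\operatorname{td}_2}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\From}{\operatorname{From}}
\newcommand{\To}{\operatorname{To}}
\newcommand{\win}{\operatorname{in}}
\newcommand{\wout}{\operatorname{out}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vo}{\mathsf{o}}

\title{The Existence of Weakly Most-General Fitting Conjunctive Queries of Treewidth at Most $k$ Is Undecidable for Every $k\geq 2$}
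\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunctive query (CQ) that fits a collection of labeled examples is \emph{weakly most-general} in a query class if no strictly more general query of the class fits. Whether such a query exists can be decided in exponential time, both for the class of all CQs and for tree CQs. We show that it is undecidable for CQs of treewidth at most $k$, for every $k\geq 2$. This holds for Boolean queries, a schema that depends only on $k$, and a single negative example. In contrast, for Boolean CQs of treewidth at most $k$, verification is decidable, and so is the existence of finite bases and of unique fittings. We also locate the boundary. For Boolean CQs whose graphs come from a minor-closed class of bounded treewidth that is closed under subdividing edges and adding leaves, the existence problem is decidable if and only if the class excludes a ladder.
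\end{abstract}

\section{Introduction}

Labeled examples rarely determine a database query. Usually many queries return all the positive examples and none of the negative ones, and it is natural to look for those that are extremal under query containment. Ten Cate, Dalmau, Funk and Lutz~\cite{CDFL} developed this idea for conjunctive queries (CQs), unions of CQs, and tree CQs. One of their notions is that of a \emph{weakly most-general} fitting query, a fitting query that cannot be strictly generalized within the query class and still fit. Among the notions they study for CQs, it is computationally the easiest. Its existence problem is ExpTime-complete, for CQs as well as for tree CQs, while the existence of an arbitrary fitting CQ is coNExpTime-complete.

The standard classes between tree CQs and all CQs are the classes of CQs of treewidth at most $k$. Their members can be evaluated in polynomial time, and restricting to them brings the ordinary fitting problem down to ExpTime~\cite{BR}. In this paper we ask what the same restriction does to weakly most-general fitting. It removes candidate queries, but it also removes their competitors.

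\begin{example}\label{ex:intro}
Consider one binary relation $R$, no positive examples, and the loop-free symmetric clique $K_{k+1}$ as the only negative example, where $k\geq 1$. Every weakly most-general fitting Boolean CQ over $R$ is equivalent to an oriented forest~\cite{CDFL}. Forests map to $K_{k+1}$, so there is no such CQ here. On the other hand, graphs of treewidth at most $k$ are $(k+1)$-colorable. Hence every fitting CQ of treewidth at most $k$ is equivalent to $\exists x\,R(x,x)$, and this query is weakly most-general among the CQs of treewidth at most $k$.
\end{example}

We work with Boolean queries throughout. Our main result is that \emph{the existence of a weakly most-general fitting CQ of treewidth at most $k$ is undecidable, for every $k\geq 2$} (Theorem~\ref{thm:undec} and Corollary~\ref{cor:tw}). The same holds for generalized hypertree width at most $k$. The problem is thus decidable at both ends of the treewidth hierarchy and undecidable at every level in between. One negative example and no positive examples suffice. In the language of constraint satisfaction, one cannot decide whether the obstructions of treewidth at most $k$ to a given finite template include one that is minimal among them in the homomorphism order.

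The queries that witness the positive instances of our reduction are just paths. The difficulty lies in their competitors. A path spells a word, and a more general query may have the shape of a ladder whose long rungs compare distant positions of that word. We build a negative example for which such a ladder fits whenever a comparison fails. We then show that, when all comparisons succeed, no strictly more general query of treewidth at most $k$ fits.

Our second result shows that ladders are necessary. If the graphs of the queries range over a minor-closed class that excludes some ladder, then the existence problem is decidable, over arbitrary schemas (Theorem~\ref{thm:dec}). This covers treewidth one, cactus graphs, and graphs of bounded feedback vertex number. For minor-closed classes of bounded treewidth that are closed under subdividing edges and adding leaves, the two results give a dichotomy (Corollary~\ref{cor:dichotomy}).

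For comparison, we also show by standard methods that verification remains decidable for bounded treewidth, as does the existence of bases and of unique fittings (Theorem~\ref{thm:others}). Table~\ref{tab:summary} gives an overview.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|llll}
& \multicolumn{2}{l}{Weakly most-general} & Basis & Unique\\
& Verification & Existence & Existence & Existence\\\hline
Tree CQs \cite{CDFL} & PTime & ExpTime-c & ExpTime-c & ExpTime-c\\
Minor-closed, excluding a ladder & decidable & decidable (Thm~\ref{thm:dec}) & decidable & decidable\\
Treewidth $\leq k$, for $k\geq 2$ & decidable & \textbf{undecidable} (Cor~\ref{cor:tw}) & decidable & decidable\\
All CQs \cite{CDFL} & NP-c & ExpTime-c & NExpTime-c & NExpTime-c
\end{tabular}
\caption{Overview. The two middle rows are proved here, for Boolean CQs. Their unmarked entries are Theorem~\ref{thm:others}. The results of \cite{CDFL} allow answer variables.}
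\label{tab:summary}
\end{table}

\subsection*{Related Work}

The closest work is \cite{CDFL}, where weakly most-general fitting CQs are characterized by frontiers~\cite{NT,CD} and recognized by tree automata. We borrow two devices from that paper: critical fitting queries, and the replacement of an edge by a zig-zag in order to generalize a query. Regular families of minimal forest obstructions were studied by Erd\H{o}s, P\'alv\"olgyi, Tardif and Tardos~\cite{EPTT}. To our knowledge, the existence of weakly most-general fittings has not been studied for treewidth above one.

Barcel\'o and Romero~\cite{BR} solve the non-extremal fitting problem for bounded treewidth by means of existential pebble games. Our Lemma~\ref{lem:sym} amounts to a winning strategy for the duplicator in such a game (cf.~\cite{DKV}), and Lemma~\ref{lem:asym} is a congruence closure argument. At the most-specific end, fitting with bounded width is closely tied to the overapproximations of Barcel\'o, Romero and Zeume~\cite{BRZ}. We do not consider that end here.

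Our decidability result uses the structure theorem of Huynh, Joret, Micek, Seweryn and Wollan for graphs that exclude a ladder~\cite{HJMSW}. We deduce from it that certain homomorphism closures are definable in monadic second-order logic. The definability of homomorphism closures is studied for several logics in \cite{BFKR}. Our formulas are nested monadic fixed points with parameters, as in the queries of Rudolph and Kr\"otzsch~\cite{RK}.

\section{Preliminaries}

\subsection{Queries, Examples and Graph Classes}

A \emph{schema} is a finite set of relation symbols of positive arity. An \emph{instance} is a finite set of facts. We write $I\to J$ if there is a homomorphism from $I$ to $J$. The disjoint union and the direct product are denoted by $I\uplus J$ and $I\times J$. An instance maps to $I\times J$ if and only if it maps to both $I$ and $J$.

All CQs are Boolean, and we identify a CQ with the instance that consists of its atoms. By the Chandra--Merlin theorem, $q'$ is at least as general as $q$ if and only if $q'\to q$. A \emph{subquery} is a subset of the atoms, possibly empty. A \emph{collection of labeled examples} is a pair $E=(E^+,E^-)$ of finite sets of instances. A CQ \emph{fits} $E$ if it maps to every member of $E^+$ and to no member of $E^-$.

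The \emph{graph} of an instance has its values as vertices, and two distinct values are adjacent if they occur in a common fact. Connectedness and treewidth refer to this graph, and connected instances are non-empty. For a class $\G$ of graphs, a \emph{$\G$-CQ} is a CQ whose graph is in $\G$. We write $\TW(k)$ for the class of graphs of treewidth at most $k$.

\begin{definition}[\cite{CDFL}]
A $\G$-CQ $q$ that fits $E$ is
\begin{itemize}
\item \emph{weakly most-general} if $q'\to q$ implies $q\to q'$ for every fitting $\G$-CQ $q'$;
\item \emph{strongly most-general} if $q\to q'$ for every fitting $\G$-CQ $q'$;
\item \emph{unique} if it is equivalent to every fitting $\G$-CQ.
\end{itemize}
A \emph{basis} is a finite set of fitting $\G$-CQs such that every fitting $\G$-CQ receives a homomorphism from one of them.
\end{definition}

For each notion, the \emph{existence problem} asks whether a given $E$ has such a query or basis. The \emph{verification problem} asks whether a given candidate is one. The class $\G$ is always fixed.

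\subsection{Monadic Second-Order Logic}

A \emph{structure} is a finite relational structure. It may be empty, and unlike an instance it may have elements that occur in no fact. We use two standard results on monadic second-order logic (MSO).

\begin{theorem}[Courcelle; see \cite{CE}]\label{thm:courcelle}
Given $k$ and an MSO sentence, one can decide whether the sentence has a model of treewidth at most $k$. One can also decide whether it has only finitely many such models up to isomorphism, and if so list them.
\end{theorem}

The second result is the composition theorem for generalized sums. A \emph{pointed structure} is a structure with one distinguished element. Given a structure $A_0$ and disjoint pointed structures $(A_u,a_u)$, one for each element $u$ of $A_0$, their \emph{gluing} is obtained by identifying each $a_u$ with $u$.

\begin{theorem}[Shelah \cite{Shelah}; see also \cite{Makowsky}]\label{thm:comp}
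From an MSO sentence $\varphi$ over $\Sch$ one can compute a finite set $\mathcal{T}$ of types, a subset $F\subseteq\mathcal{T}$, a type $\tau_0$, a binary operation $\oplus$ on $\mathcal{T}$, and MSO sentences $\psi_\tau$ ($\tau\in\mathcal{T}$) over $\Sch$ extended with unary symbols $U$ and $Y_\rho$ ($\rho\in\mathcal{T}$), such that some map $\tp$ from pointed structures to $\mathcal{T}$ has the following properties.
\begin{enumerate}
\item $A\models\varphi$ if and only if $\tp(A,a)\in F$. The one-element structure without facts has type $\tau_0$.
\item $\tp(A\uplus A',a)=\tp(A,a)\oplus\tp(A',a')$.
\item Let $A$ be the gluing of $A_0$ and the $(A_u,a_u)$, and let $a$ be an element of $A_0$. Then $\tp(A,a)=\tau$ if and only if $\psi_\tau$ holds in $A_0$ with $U=\{a\}$ and $Y_\rho=\{u\mid \tp(A_u,a_u)=\rho\}$.
\end{enumerate}
\end{theorem}

Here $\tp(A,a)$ is the MSO theory of $(A,a)$ up to a suitable quantifier rank. We may assume that each $\psi_\tau$ states that $U$ is a singleton and that every element lies in exactly one $Y_\rho$.

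\subsection{Ladders}

The \emph{ladder} $L_m$ is the $2\times m$ grid, for $m\geq 1$. A \emph{subdivided ladder} is obtained from a ladder by replacing its edges with paths of positive length. In particular, every path with at least one edge is a subdivided ladder. \emph{Adding a leaf} means adding a new vertex with exactly one neighbor.

Let $\td(G)$ be the least number of colors in a vertex coloring of $G$ in which every connected subgraph without a cutvertex has a color that occurs in it exactly once.

\begin{theorem}[{\cite[Theorem 1]{HJMSW}}]\label{thm:ladder}
For every $m$ there is a $d$ such that $\td(G)\leq d$ for all graphs $G$ without an $L_m$ minor.
\end{theorem}

By definition, $\td$ does not increase when passing to a subgraph, and it is $0$ only for the empty graph. If $\td(G)\leq d$, then every block $B$ of $G$ has a vertex $v$ with $\td(B-v)\leq d-1$, namely one whose color is unique in $B$. It follows by induction that $G$ has treewidth at most $d$.

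\section{The Case of Bounded Treewidth}

We begin with the problems that remain decidable, and then prove the main result.

\subsection{Verification, Bases and Unique Fitting CQs (Characterizations and Decidability)}

A fitting CQ is \emph{critical} if none of its proper subqueries fits. Every fitting CQ has a critical subquery. Item~2 below parallels a characterization for tree CQs in \cite{CDFL}.

\begin{proposition}\label{prop:critical}
Let $\G$ be closed under subgraphs, and let $E$ be a collection of labeled examples.
\begin{enumerate}
\item There is a weakly most-general fitting $\G$-CQ if and only if some critical fitting $\G$-CQ receives no non-injective homomorphism from a critical fitting $\G$-CQ.
\item There is a basis if and only if there are finitely many critical fitting $\G$-CQs up to isomorphism.
\end{enumerate}
\end{proposition}

\begin{proof}
If $q'$ and $q$ fit and $g\colon q'\to q$, then the subquery $g(q')$ of $q$ fits. So $g(q')=q$ whenever $q$ is critical.

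(1) Let $q$ be weakly most-general. It is equivalent to each of its critical subqueries, so we may assume that it is critical. Suppose that $g\colon q'\to q$ is non-injective, where $q'$ is a critical fitting $\G$-CQ. There is a homomorphism $g'\colon q\to q'$, and $g'g(q')$ is a proper subquery of $q'$ that fits. This is a contradiction.

Conversely, let $q$ be a critical fitting $\G$-CQ with the stated property, and let $q'\to q$ be a fitting $\G$-CQ. A critical subquery of $q'$ maps injectively onto $q$ and is therefore isomorphic to $q$. Hence $q\to q'$.

(2) If there are finitely many critical fitting $\G$-CQs, they form a basis. If there is a basis, every critical fitting $\G$-CQ is a homomorphic image of one of its members.
\end{proof}

\begin{theorem}\label{thm:others}
Let $\G$ be a minor-closed class of bounded treewidth. The verification problem for weakly most-general fitting $\G$-CQs is decidable. The verification and existence problems for bases, for strongly most-general fitting $\G$-CQs, and for unique fitting $\G$-CQs are decidable.
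\end{theorem}

\begin{proof}
The class $\G$ has finitely many excluded minors~\cite{RS}, so being a $\G$-CQ is MSO-definable. For a given instance $I$, so are the conditions $q'\to I$ and $I\to q'$ on $q'$. Hence we can write MSO sentences that define the fitting $\G$-CQs and the critical fitting $\G$-CQs. For the latter it suffices to consider the deletion of single atoms.

For each verification problem, we check that the candidates are fitting $\G$-CQs. The queries $q'$ that violate the remaining condition form an MSO-definable class of bounded treewidth, which we test for emptiness by Theorem~\ref{thm:courcelle}.

By Proposition~\ref{prop:critical}(2) and Theorem~\ref{thm:courcelle}, we can decide whether a basis exists and compute one. If there is a strongly most-general or a unique fitting $\G$-CQ, then a basis exists, and every basis contains such a query. It remains to verify the members of the computed basis.
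\end{proof}

\subsection{Weakly Most-General Fitting CQs (Undecidability)}

\begin{theorem}\label{thm:undec}
Let $\G$ be a class of graphs of bounded treewidth that contains all subdivided ladders and is closed under taking connected components and adding leaves. There is a schema of unary and binary relations over which the existence problem for weakly most-general fitting $\G$-CQs is $\Sigma^0_1$-hard. This holds under either of the following restrictions:
\begin{enumerate}
\item there is one positive example and one fixed negative example;
\item there is no positive example and one negative example.
\end{enumerate}
\end{theorem}

For the proof, fix such a class $\G$ and a $k\geq 2$ with $\G\subseteq\TW(k)$. We first associate constraint networks with words, so that networks of treewidth at most $k$ can refute exactly those well-formed words that fail a symmetry condition. We then build a negative example that turns the generalizations of a path query into such networks. Finally, we make sure that no queries other than paths can be weakly most-general.

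\subsection*{Words and their unfoldings}

Let $M=k+2$, let $\Delta=\{0,1,\#\}$, and let
\[
\Sigma=\{1,2\}\times\{-,+\}\times\{1,\dots,M\}\times\Delta .
\]
The components of a letter $(j,\epsilon,c,b)$ are its \emph{tape}, \emph{sign}, \emph{color} and \emph{symbol}. For $b\in\Delta$ put
\[
\win_j(b)=(j,-,M,b)\cdots(j,-,1,b),\qquad
\wout_j(b)=(j,+,1,b)\cdots(j,+,M,b).
\]
For $\alpha=b_1\cdots b_m\in\Delta^*$ put
\[
\win_j(\alpha)=\win_j(b_m)\cdots\win_j(b_1),\qquad
\wout_j(\alpha)=\wout_j(b_1)\cdots\wout_j(b_m).
\]

A word $w\in\Sigma^*$ is \emph{well-formed} if, for $j=1,2$, its letters of tape $j$ spell $\win_j(\alpha_j)\wout_j(\beta_j)$ for some $\alpha_j,\beta_j\in\{0,1\}^*\#$. It is \emph{symmetric} if, in addition, $\alpha_1=\beta_1$ and $\alpha_2=\beta_2$. One may think of two heads, each of which moves in to the origin of its tape and then out again, taking $M$ steps per symbol. Symmetry says that each head reads the same tape content both times.

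In a well-formed word, we number the negative letters of tape $j$ by $1,2,\dots$ from right to left, and its positive letters by $1,2,\dots$ from left to right. We call this number the \emph{height} of the letter. A letter of height $h$ has a color congruent to $h$ modulo $M$. A letter of height $mM$ carries the $m$-th symbol of $\alpha_j$ if it is negative, and the $m$-th symbol of $\beta_j$ if it is positive.

Let $\Gamma=\Delta\times\{1,\dots,2k+2\}$. The \emph{flag} of $r\in\Gamma$ is its first component. We use the set of \emph{sorts}
\[
\Theta=\{x_1,x_2,z_1,\dots,z_M\}.
\]
The domain $D_{x_j}$ of the sort $x_j$ is $\Gamma^2$. The domain $D_{z_c}$ of the sort $z_c$ is the set of permutations of $\Gamma$. For a letter $a=(j,\epsilon,c,b)$ and sorts $\theta,\eta$, we define $C_a(\theta,\eta)\subseteq D_\theta\times D_\eta$ as follows.
\begin{itemize}
\item[(C1)] For $\theta\neq x_j$, the relation $C_a(\theta,\theta)$ is equality.
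\item[(C2)] $C_a(x_j,x_j)$ consists of all pairs $((r,r'),(r',r''))$.
\item[(C3)] $C_a(z_c,x_j)$ consists of the pairs $(\pi,(r,\pi(r)))$ if $\epsilon=+$, and of the pairs $(\pi,(\pi(r),r))$ if $\epsilon=-$. If $c=M$, we keep only the pairs in which $\pi(r)$ has flag $b$.
\end{itemize}
In all other cases, $C_a(\theta,\eta)=D_\theta\times D_\eta$.

\begin{definition}
An \emph{unfolding} of $w=a_1\cdots a_n$ is a finite digraph in which each vertex $u$ has a position $\pos(u)\in\{0,\dots,n\}$ and a sort $\sort(u)\in\Theta$, such that $\pos(v)=\pos(u)+1$ for every arc $(u,v)$. A \emph{solution} assigns a value $f(u)\in D_{\sort(u)}$ to each vertex $u$ so that, for every arc $(u,v)$,
\[
(f(u),f(v))\in C_{a_{\pos(v)}}(\sort(u),\sort(v)).
\]
\end{definition}

\begin{lemma}\label{lem:asym}
If $w$ is well-formed but not symmetric, then it has an unfolding without a solution whose underlying graph is a subdivided ladder.
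\end{lemma}

\begin{proof}
Choose $j$ with $\alpha_j\neq\beta_j$. Neither word is a prefix of the other, so their $m$-th symbols differ for some $m$. Put $H=mM$. For $1\leq h\leq H$, let $p_h$ and $p'_h$ be the positions in $w$ of the negative and the positive letter of tape $j$ and height $h$. Then
\[
p_H<\dots<p_1<p'_1<\dots<p'_H .
\]
Take a directed path of vertices $u_i$ of sort $x_j$ and position $i$, for $p_H\leq i\leq p'_H$. For each $h$, add a fresh directed path through the positions $p_h-1,\dots,p'_h-1$ whose vertices have sort $z_c$, where $c\equiv h \pmod M$. Add an arc from its first vertex to $u_{p_h}$ and an arc from its last vertex to $u_{p'_h}$.

The underlying graph is a path with $H$ nested chords, each subdivided into at least three edges. This is a subdivision of $L_{H+1}$: the segment from $u_{p_1}$ to $u_{p'_1}$ serves as a rung, and the innermost chord completes the last square.

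Suppose that $f$ is a solution. By (C1), it has a constant value $\pi_h$ on the $h$-th added path. By (C3), there are $r_h,r'_h\in\Gamma$ with
\[
f(u_{p_h})=(\pi_h(r_h),r_h),\qquad f(u_{p'_h})=(r'_h,\pi_h(r'_h)).
\]
By (C1) and (C2) we have $r_1=r'_1$, and $r_{h+1}=\pi_h(r_h)$ and $r'_{h+1}=\pi_h(r'_h)$ for $h<H$. Hence $r_H=r'_H$. By (C3), the flag of $\pi_H(r_H)$ is the $m$-th symbol of both $\alpha_j$ and $\beta_j$, a contradiction.
\end{proof}

A symmetric word may also have unfoldings without a solution, because a fixed sequence of $M$ permutations can only produce a periodic sequence of flags. The next lemma shows that unfoldings of treewidth at most $k$ cannot exploit this. The reason is that no bag sees all $M$ permutations.

\begin{lemma}\label{lem:sym}
If $w$ is symmetric, then every unfolding of $w$ of treewidth at most $k$ has a solution.
\end{lemma}

\begin{proof}
Let $w=a_1\cdots a_n$ and fix such an unfolding. A \emph{point} is a pair $(j,h)\in\{1,2\}\times\mathbb{Z}$, and its \emph{level} is $h\bmod M$. The points $(j,h-1)$ and $(j,h)$ form a \emph{step} of color $c$, where $c\equiv h\pmod M$. For a point $y=(j,mM)$ of level $0$, let $\lambda(y)$ be the $m$-th symbol of $\alpha_j$ if $1\leq m\leq|\alpha_j|$, and $\#$ otherwise.

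For each tape $j$ and position $i$ we define an ordered pair of points $e_j(i)$. Both points of $e_j(0)$ are $(j,M|\alpha_j|)$. If $a_i$ is not a letter of tape $j$, then $e_j(i)=e_j(i-1)$. If $a_i$ has tape $j$ and height $h$, then
\[
e_j(i)=\begin{cases}
((j,h),(j,h-1)) & \text{if $a_i$ is negative,}\\
((j,h-1),(j,h)) & \text{if $a_i$ is positive.}
\end{cases}
\]
In both of these cases, the first point of $e_j(i)$ is the second point of $e_j(i-1)$.

For a set $Q$ of colors, a \emph{$Q$-segment} is a maximal set of points connected by steps with colors in $Q$. Let $W$ be a set of at most $k+1$ vertices of the unfolding. Let $Q(W)$ be the set of colors $c$ such that $W$ contains a vertex of sort $z_c$. Let $X(W)$ be the union of the $Q(W)$-segments that contain a point of $e_j(\pos(u))$ for some $j$ and some $u\in W$ of sort $x_j$. Both $Q(W)$ and $X(W)$ are monotone in $W$. Since $|Q(W)|<M$, a $Q(W)$-segment has at most one point on each level. Hence $X(W)$ has at most $2k+2$ points on each level.

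A \emph{local model} on $W$ consists of permutations $\pi_c$ of $\Gamma$, for $c\in Q(W)$, and a map $\gamma\colon X(W)\to\Gamma$ such that
\begin{enumerate}
\item[(i)] $\gamma$ is injective on each level;
\item[(ii)] $\gamma(y)$ has flag $\lambda(y)$ for every $y\in X(W)$ of level $0$;
\item[(iii)] $\gamma(j,h)=\pi_c(\gamma(j,h-1))$ for every step within $X(W)$ of a color $c\in Q(W)$.
\end{enumerate}
A local model on $W$ restricts to a local model on every subset of $W$.

\medskip\noindent\emph{Claim.} If $W\subseteq W'$ and $|W'|\leq k+1$, then every local model on $W$ extends to one on $W'$.

\medskip\noindent\emph{Proof of the claim.} The set $X(W')\setminus X(W)$ is a union of $Q(W)$-segments. We extend $\gamma$ to one such segment $Y$ at a time. Choose $y\in Y$, of level $0$ if possible. At most $2k+1$ values are in use on the level of $y$. So we can choose an unused value $\gamma(y)$, with flag $\lambda(y)$ if $y$ has level $0$. Condition (iii) then determines $\gamma$ on the rest of $Y$, and (ii) holds.

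To see that (i) is preserved, suppose that some $y'\in Y$ has the same level and the same value as a point $y''$ treated earlier. Starting from $y''$, take steps with the same colors and directions as those that lead from $y'$ to $y$. They stay in the segment of $y''$. By (iii), they end in a point treated earlier that has the level and the value of $y$. This contradicts the choice of $\gamma(y)$.

Now $\gamma$ is defined on $X(W')$. Let $c\in Q(W')\setminus Q(W)$. By (i), the pairs $(\gamma(j,h-1),\gamma(j,h))$ given by the steps of color $c$ within $X(W')$ form a partial injection on $\Gamma$. We extend it to a permutation $\pi_c$. This proves the claim.

\medskip
Take a rooted tree decomposition of the unfolding with bags of size at most $k+1$. Proceeding from the root and using the claim, we choose a local model on each bag so that adjacent bags induce the same local model on their intersection. For a vertex $u$, take any bag that contains it. Put $f(u)=\pi_c$ if $u$ has sort $z_c$, and let $f(u)$ be the image of $e_j(\pos(u))$ under $\gamma$ if $u$ has sort $x_j$. This does not depend on the choice of the bag.

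The two ends of an arc lie in a common bag, so we can check the arc within one local model. Constraints (C1) and (C2) hold by the definition of $f$ and of the pairs $e_j(i)$. Constraint (C3) holds by (iii) and (ii). Here we use symmetry: the negative and the positive letter of tape $j$ and height $mM$ both carry the symbol $\lambda(j,mM)$.
\end{proof}

\subsection*{The negative example}

Our schema has a binary relation symbol for each letter $a\in\Sigma$, and unary symbols $S$, $T$, and $A_\theta$ for $\theta\in\Theta$. A value of an instance is \emph{full} if it satisfies every $A_\theta$. For $w=a_1\cdots a_n$, let
\[
q_w=\{S(v_0),T(v_n)\}\cup\{a_i(v_{i-1},v_i)\mid 1\leq i\leq n\}\cup\{A_\theta(v_i)\mid 0\leq i\leq n,\ \theta\in\Theta\}.
\]
Note that $q_{w'}\to q_w$ holds only if $w'=w$. In a generalization of $q_w$, a variable that lacks $A_\theta$ will play the role of a vertex of sort $\theta$.

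Let $I$ be an instance. Let $\From(I)$ be the set of values that can be reached from a value satisfying $S$ by a directed walk, possibly of length $0$, all of whose values are full. Let $\To(I)$ be the set of values from which such a walk leads to a value satisfying $T$. These two sets intersect if and only if $q_w\to I$ for some $w\in\Sigma^*$. A value $u$ is \emph{anchored} if it is not full and
\begin{enumerate}
\item[(A1)] $I$ contains $S(u)$ or a fact $a(v,u)$ with $v\in\From(I)$, and
\item[(A2)] $I$ contains $T(u)$ or a fact $a(u,v)$ with $v\in\To(I)$.
\end{enumerate}
A \emph{valuation} of $I$ assigns to each anchored value $u$ a pair $(\theta,d)$ with $A_\theta(u)\notin I$ and $d\in D_\theta$. We require that $(d,d')\in C_a(\theta,\eta)$ whenever $a(u,v)\in I$ and $u,v$ are anchored values that are assigned $(\theta,d)$ and $(\eta,d')$.

The instance $N_1$ has the values $\vs,\vt,\vo$ and $(\theta,d)$ for $\theta\in\Theta$ and $d\in D_\theta\cup\{\lhd,\rhd\}$. Put
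\[
B_1=\{\vt,\vo\}\cup(\Theta\times\{\lhd\}),\qquad B_2=\{\vs,\vo\}\cup(\Theta\times\{\rhd\}).
\]
Then $N_1$ contains all facts over these values \emph{except} the following, where $a$ ranges over $\Sigma$:
\begin{itemize}
\item $A_\theta((\theta,d))$, for all $\theta$ and $d$;
\item $S(p)$ and $a(\vs,p)$, for $p\in B_1$;
\item $T(p)$ and $a(p,\vt)$, for $p\in B_2$;
\item $a((\theta,d),(\eta,d'))$, for $(d,d')\in(D_\theta\times D_\eta)\setminus C_a(\theta,\eta)$.
\end{itemize}

\begin{lemma}\label{lem:N1}
$I\to N_1$ if and only if $\From(I)\cap\To(I)=\emptyset$ and $I$ has a valuation.
\end{lemma}

\begin{proof}
Let $g\colon I\to N_1$. The only full value of $N_1$ outside $B_1$ is $\vs$. By induction along walks, $g$ therefore sends $\From(I)$ to $\vs$. Likewise it sends $\To(I)$ to $\vt$, so the two sets are disjoint. By (A1) and (A2), anchored values are sent outside $B_1\cup B_2$. The restriction of $g$ to them is a valuation.

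Conversely, we extend a valuation as follows. Send $\From(I)$ to $\vs$, $\To(I)$ to $\vt$, and the other full values to $\vo$. For a value $u$ that is neither full nor anchored, choose $\theta$ with $A_\theta(u)\notin I$. Send $u$ to $(\theta,\lhd)$ if (A1) fails, and to $(\theta,\rhd)$ otherwise. Every value sent into $B_1$ violates (A1), every value sent into $B_2$ violates (A2), and the preimages of $\vs$ and $\vt$ are $\From(I)$ and $\To(I)$. So no fact of $I$ is sent to an excluded fact.
\end{proof}

A \emph{link} in $I$ is a walk of positive length from a value satisfying $S$ to a value satisfying $T$, all of whose values are full. It may traverse binary facts in either direction. Homomorphisms map links to links of the same length.

The instance $N_2$ has the values $\vs,\vt,\vo$ and $\theta$ for $\theta\in\Theta$. It contains all facts over these values except $A_\theta(\theta)$, $S(\vt)$, $T(\vs)$, and the binary facts $a(p,p')$ with $p,p'\in\{\vs,\vt,\vo\}$ and $(p,p')\notin\{(\vs,\vs),(\vt,\vt)\}$.

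\begin{lemma}\label{lem:N2}
$I\to N_2$ if and only if $I$ has no link.
\end{lemma}

\begin{proof}
There is no link in $N_2$, which gives one direction. Now let $I$ have no link. Send each value $u$ that is not full to some $\theta$ with $A_\theta(u)\notin I$. Consider the components of the subinstance induced by the full values. A component without binary facts is sent to $\vo$. Any other component cannot contain both an $S$-fact and a $T$-fact. We send it to $\vs$ if it contains an $S$-fact, and to $\vt$ otherwise.
\end{proof}

The fixed negative example is $N=N_1\uplus N_2$. A connected CQ fails to map to $N$ if and only if it has a link and does not map to $N_1$.

\subsection*{Excluding all queries other than paths}

Links can be made longer by inserting a zig-zag. This lets us generalize any fitting query whose failure to map to $N_1$ does not depend on a link.

\begin{lemma}\label{lem:stretch}
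Let $q$ be a connected CQ with a link. Let $q_0$ be a connected $\G$-CQ without a link such that $q_0\to q$. Then $q_0$ is a subquery of a connected $\G$-CQ $q'$ with a link such that $q'\to q$ and $q\nrightarrow q'$.
\end{lemma}

\begin{proof}
Take a shortest link of $q$, of length $\ell$. Traversing its first fact three times gives a link of length $\ell+2$. Let $Z$ be a path on $\ell+3$ fresh full variables that copies the binary facts of this link, with $S$ only at its first variable and $T$ only at its last. Then $Z\to q$.

Choose a variable $u$ of $q_0$. As $q$ is connected and has a binary fact, it contains a walk of length at least $2$ from the image of $u$ to the image of the first variable of $Z$. Join $u$ to that variable by a fresh path that copies the binary facts of this walk and has no unary facts at its inner variables. Let $q'$ be the result.

The graph of $q'$ arises from that of $q_0$ by repeatedly adding leaves, and $q'\to q$. The inner variables of the joining path are not full. So every link of $q'$ lies in $Z$ and has length at least $\ell+2$. Hence $q\nrightarrow q'$.
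\end{proof}

\begin{lemma}\label{lem:unlink}
Let $q$ be a connected $\G$-CQ with $\From(q)\cap\To(q)=\emptyset$ and $q\nrightarrow N_1$. Then there is a connected $\G$-CQ $q_0$ without a link such that $q_0\to q$ and $q_0\nrightarrow N_1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:N1}, $q$ has no valuation. In particular it has an anchored variable. Delete all unary atoms at the variables that are not anchored. Since $q$ is connected, its graph does not change.

Let $u$ be anchored in $q$. If $S(u)\notin q$, then $q$ has a directed walk from a value satisfying $S$ to $u$ on which all values but the last are full. Attach to $u$ a fresh path that copies the binary facts of this walk. Make its new variables full, and put $S$ on the first of them. If $T(u)\notin q$, attach in the same way a fresh path from $u$ to a variable satisfying $T$. Do this for all anchored $u$, and call the result $q_0$.

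Then $q_0$ is a connected $\G$-CQ that maps to $q$. Its full variables are exactly the new ones, so it has no link. The anchored variables of $q$ are anchored in $q_0$ and carry the same unary and binary atoms among themselves. A valuation of $q_0$ would therefore restrict to a valuation of $q$. By Lemma~\ref{lem:N1}, $q_0\nrightarrow N_1$.
\end{proof}

\subsection*{The reduction}

For an instance $P$, let $K(P)=\{w\in\Sigma^*\mid q_w\to P\}$.

\begin{proposition}\label{prop:main}
Let $P$ be an instance such that all its values are full and all words in $K(P)$ are well-formed. Let $E$ be either of
\[
E_1=(\{P\},\{N\}),\qquad E_2=(\emptyset,\{(N_1\times P)\uplus N_2\}).
\]
For every $\G$-CQ $q$, the following are equivalent:
\begin{enumerate}
\item $q$ is a weakly most-general fitting $\G$-CQ for $E$;
\item $q$ is equivalent to $q_w$ for a symmetric word $w\in K(P)$.
\end{enumerate}
\end{proposition}

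\begin{proof}
By Lemma~\ref{lem:N2}, a connected CQ that maps to $P$ fits $E$ if and only if it has a link and does not map to $N_1$. A connected CQ that does not map to $P$ does not fit $E_1$, and it fits $E_2$ if and only if it has a link. In particular, by Lemma~\ref{lem:N1}, $q_w$ is a fitting $\G$-CQ for every $w\in K(P)$.

\smallskip
($2\Rightarrow 1$) Let $w=a_1\cdots a_n\in K(P)$ be symmetric. Let $q'$ be a $\G$-CQ with $g\colon q'\to q_w$ and $q_w\nrightarrow q'$. We show that $q'\to N_1$. Since also $q'\to P$, it follows that $q'$ does not fit $E$.

If $q_{w'}\to q'$ for some word $w'$, then $q_{w'}\to q_w$ and so $w'=w$, which we have excluded. Hence $\From(q')\cap\To(q')=\emptyset$. Form an unfolding of $w$ whose vertices are the anchored variables of $q'$ and whose arcs are given by the binary atoms between them. The position of $u$ is the $i$ with $g(u)=v_i$, and its sort is any $\theta$ with $A_\theta(u)\notin q'$. This unfolding has treewidth at most $k$, so it has a solution $f$ by Lemma~\ref{lem:sym}. Every atom $a(u,v)$ between anchored variables satisfies $a=a_{\pos(v)}$. Therefore $u\mapsto(\sort(u),f(u))$ is a valuation of $q'$, and $q'\to N_1$ by Lemma~\ref{lem:N1}.

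\smallskip
($1\Rightarrow 2$) Some connected component of $q$ does not map to the negative example. This component is a fitting $\G$-CQ and hence equivalent to $q$. So we may assume that $q$ is connected. Then $q$ has a link.

We first show that $q\to P$. Suppose otherwise, so that $E=E_2$. Let $q_0$ be $q$ without its $A_\theta$-atoms. It has the same graph as $q$ and no link. It does not map to $P$, because all values of $P$ are full. The query $q'$ given by Lemma~\ref{lem:stretch} then fits $E_2$ and is strictly more general than $q$, a contradiction. Hence $q\to P$, and consequently $q\nrightarrow N_1$.

Lemma~\ref{lem:stretch} also gives the following:
\begin{equation}\tag{$*$}
\text{every connected $\G$-CQ $q_0$ without a link that maps to $q$ also maps to $N_1$.}
\end{equation}
Indeed, otherwise the query $q'$ from that lemma would fit $E$ and be strictly more general than $q$.

By ($*$) and Lemma~\ref{lem:unlink}, the sets $\From(q)$ and $\To(q)$ intersect. So $q_w\to q$ for some word $w=a_1\cdots a_n$. As $q\to P$, we have $w\in K(P)$. Thus $q_w$ fits, and $q$ is equivalent to $q_w$.

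Suppose that $w$ is not symmetric, and let $O$ be the unfolding from Lemma~\ref{lem:asym}. For each vertex $u$ of $O$, take a fresh copy of $q_w$, identify its variable $v_{\pos(u)}$ with $u$, and delete the atom $A_{\sort(u)}(u)$. For each arc $(u,v)$ of $O$, add the atom $a_{\pos(v)}(u,v)$. The resulting CQ $q_0$ maps to $q_w$, and hence to $q$. Its graph is a subdivided ladder with paths attached, so it is a connected $\G$-CQ.

The full variables of $q_0$ form disjoint copies of proper prefixes and proper suffixes of $q_w$, with no atoms between different copies. So $q_0$ has no link. Every vertex $u$ of $O$ is anchored in $q_0$, and the only symbol $A_\theta$ that it lacks is $A_{\sort(u)}$. A valuation of $q_0$ would thus give a solution of $O$. Hence $q_0\nrightarrow N_1$, contradicting ($*$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We reduce from Post's correspondence problem~\cite{Post}, which is $\Sigma^0_1$-complete. Given morphisms $\mu,\nu\colon\{1,\dots,p\}^*\to\{0,1\}^*$, it asks for a non-empty word $\sigma$ with $\mu(\sigma)=\nu(\sigma)$. Let $\kappa$ be the injective morphism with $\kappa(i)=0^i1$. Put
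\begin{align*}
K_-&=\{\win_1(\kappa(i))\win_2(\mu(i))\mid 1\leq i\leq p\},\\
K_+&=\{\wout_1(\kappa(i))\wout_2(\nu(i))\mid 1\leq i\leq p\},\\
K&=\win_1(\#)\win_2(\#)\;K_-K_-^*\;K_+K_+^*\;\wout_1(\#)\wout_2(\#).
\end{align*}
A word of $K$ is given by two non-empty index sequences: a sequence $\sigma$ for the factors from $K_-$, read from right to left, and a sequence $\sigma'$ for the factors from $K_+$, read from left to right. The word is well-formed, with
\[
\alpha_1=\kappa(\sigma)\#,\quad \alpha_2=\mu(\sigma)\#,\quad \beta_1=\kappa(\sigma')\#,\quad \beta_2=\nu(\sigma')\#.
\]
So it is symmetric if and only if $\sigma=\sigma'$ and $\mu(\sigma)=\nu(\sigma)$.

Compute a finite automaton without $\varepsilon$-transitions for $K$, and view it as an instance $P$. The states are its values and are all full, the transitions are its binary facts, and $S$ and $T$ mark the initial and the final states. Then $K(P)=K$. By Proposition~\ref{prop:main}, each of $E_1$ and $E_2$ has a weakly most-general fitting $\G$-CQ if and only if $(\mu,\nu)$ has a solution. The schema and $N$ depend only on $k$.
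\end{proof}

\begin{corollary}\label{cor:tw}
Let $k\geq 2$.
\begin{enumerate}
\item The existence problem for weakly most-general fitting $\TW(k)$-CQs is $\Sigma^0_1$-complete. No computable function of $E$ bounds the size of a smallest such query when one exists.
\item The existence problem for weakly most-general fittings within the class of CQs of generalized hypertree width at most $k$ is undecidable.
\end{enumerate}
\end{corollary}

\begin{proof}
A subdivided ladder has a tree decomposition in which each bag consists of an edge and at most one further vertex. To obtain it, advance along the two sides one edge at a time, and traverse each rung while keeping one of its ends in the bag.

(1) The class $\TW(k)$ therefore satisfies the hypotheses of Theorem~\ref{thm:undec}. Verification is decidable by Theorem~\ref{thm:others}. So the existence problem is in $\Sigma^0_1$, and a computable size bound would make it decidable.

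(2) Over unary and binary relations, a CQ has generalized hypertree width at most $k$ if and only if its graph has a tree decomposition in which each bag is covered by at most $k$ edges or vertices. These graphs have treewidth at most $2k-1$ and include the subdivided ladders. They are closed under taking components and adding leaves. So Theorem~\ref{thm:undec} applies.
\end{proof}

\section{The Case of an Excluded Ladder}

By Proposition~\ref{prop:critical}(1), the existence problem becomes decidable as soon as we can express in MSO that a query receives a non-injective homomorphism from a critical fitting query. This statement quantifies over a second structure of unbounded size. We show that the quantifier can be eliminated when a ladder is excluded. For a structure $A$, we write $\td(A)$ for the value of $\td$ on its graph.

\begin{lemma}\label{lem:closure}
From $d\geq 0$ and an MSO sentence $\varphi$ over any schema, one can compute an MSO sentence $\varphi^{d}$ over the same schema such that the following hold for every structure $B$.
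\begin{enumerate}
\item[(a)] If $B\models\varphi^d$, then some model of $\varphi$ maps to $B$.
\item[(b)] If some model $A$ of $\varphi$ with $\td(A)\leq d$ maps to $B$, then $B\models\varphi^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$, for all schemas at once. Let $\varphi^0$ be true if the empty structure satisfies $\varphi$, and false otherwise. Now let $d\geq 1$.

\medskip\noindent\textbf{Step 1: One additional element.}
For every MSO sentence $\psi$, over any schema $\Sch$, we construct a sentence $\psi^*$ with two properties. If $B\models\psi^*$, then some model of $\psi$ maps to $B$. Conversely, $B\models\psi^*$ if some model of $\psi$ that maps to $B$ has a graph $G$ with a vertex $v$ such that $\td(G-v)\leq d-1$.

Let $\Sch'$ contain a symbol $R_J$ of arity $n-|J|$ for each $n$-ary $R\in\Sch$ and each $J\subsetneq\{1,\dots,n\}$. For a pointed $\Sch$-structure $(A,v)$, let $A/v$ be the $\Sch'$-structure with the same domain in which $R_J(\bar a)$ holds if inserting $v$ into $\bar a$ at the positions in $J$ gives an $R$-fact of $A$. Let $A\setminus v$ be the substructure of $A/v$ induced by the elements other than $v$. Its graph is the graph of $A$ with $v$ removed. Let $\Lambda(A,v)$ be the set of all $R\in\Sch$ such that $R(v,\dots,v)$ holds in $A$. Then $A$ has a homomorphism to $B$ that sends $v$ to $b$ if and only if
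\[
A\setminus v\to B/b\quad\text{and}\quad\Lambda(A,v)\subseteq\Lambda(B,b).
\]

Every pair of an $\Sch'$-structure and a set $\Lambda\subseteq\Sch$ has the form $(A\setminus v,\Lambda(A,v))$ for exactly one $(A,v)$, up to isomorphism. By distinguishing cases on $v$ at each quantifier, we obtain for each $\Lambda$ an MSO sentence $\psi_\Lambda$ over $\Sch'$ such that, whenever $\Lambda(A,v)=\Lambda$, we have $A\models\psi$ if and only if $A\setminus v\models\psi_\Lambda$. Let $\psi^*$ say that
\[
\text{there are $b$ and $\Lambda\subseteq\Lambda(B,b)$ such that } B/b\models(\psi_\Lambda)^{d-1}.
\]
This is expressible in MSO, because $B/b$ is definable in $B$ from the parameter $b$. Both properties follow from the induction hypothesis.

\medskip\noindent\textbf{Step 2: Assembling blocks.}
Apply Theorem~\ref{thm:comp} to $\varphi$, and apply Step~1 to each $\psi_\tau$. Call a family $(X_\tau)_{\tau\in\mathcal{T}}$ of sets of elements of $B$ \emph{closed} if
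\begin{itemize}
\item[(R1)] $X_{\tau_0}$ contains all elements;
\item[(R2)] $X_\tau\subseteq X_{\tau\oplus\rho}$ whenever $X_\rho\neq\emptyset$;
\item[(R3)] $b\in X_\tau$ whenever $\psi_\tau^*$ holds in $B$ with $U=\{b\}$ and $Y_\rho=X_\rho$ for all $\rho$.
\end{itemize}
Let $\varphi^d$ say that $\varphi^0$ holds or that every closed family has $X_\tau\neq\emptyset$ for some $\tau\in F$. This is an MSO sentence. The disjunct $\varphi^0$ accounts for the empty model, so we need only consider non-empty ones.

For (a), let $X_\tau$ consist of the elements $b$ such that some pointed structure of type $\tau$ maps to $(B,b)$. It suffices to show that this family is closed. Conditions (R1) and (R2) are clear. Suppose that the premise of (R3) holds. By Step~1, some model $(A_0,\{a\},(Y_\rho)_\rho)$ of $\psi_\tau$ has a homomorphism $g$ to $(B,\{b\},(X_\rho)_\rho)$. For each $u\in Y_\rho$ we have $g(u)\in X_\rho$, so we can choose a pointed structure $(A_u,a_u)$ of type $\rho$ that maps to $(B,g(u))$. The gluing of these structures with $A_0$, pointed at $a$, has type $\tau$ and maps to $(B,b)$. Hence $b\in X_\tau$.

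For (b), fix a closed family. We show that $g(a)\in X_{\tp(A,a)}$ for all pointed structures $(A,a)$ with $\td(A)\leq d$ and all $g\colon A\to B$. We use induction on the number of elements plus the number of facts of $A$. If $A$ is disconnected, we apply (R2). If $A$ is connected and has no facts, we apply (R1).

Otherwise, let $A_0$ be the substructure induced by a block that contains $a$. The elements of a fact form a clique, so every fact with two distinct elements in $A_0$ lies entirely in $A_0$. It follows that $A_0$ has at least one fact. For an element $u$ of $A_0$, let $A_u$ be the connected component of $u$ after the facts of $A_0$ have been deleted from $A$. Since $A_0$ is induced by a block, these components are disjoint, and $A$ is the gluing of $A_0$ and the $(A_u,u)$.

By induction, $g(u)\in X_{\tp(A_u,u)}$ for all $u$ in $A_0$. Expand $A_0$ as in Theorem~\ref{thm:comp}(3). The expansion satisfies $\psi_{\tp(A,a)}$, and $g$ maps it to $(B,\{g(a)\},(X_\rho)_\rho)$. Its graph is a block, so the removal of a suitable vertex leaves a graph with $\td$ at most $d-1$. Step~1 and (R3) give $g(a)\in X_{\tp(A,a)}$.
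\end{proof}

\begin{theorem}\label{thm:dec}
Let $\G$ be a minor-closed class of graphs that does not contain all ladders. Then the existence problem for weakly most-general fitting $\G$-CQs is decidable, with the schema as part of the input.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ladder}, there is a $d$ such that $\td(G)\leq d$ for all $G\in\G$. In particular, $\G\subseteq\TW(d)$. Given $E$, let $\chi$ be an MSO sentence that defines the critical fitting $\G$-CQs, as in the proof of Theorem~\ref{thm:others}. Let $V$ be a fresh unary symbol, and let $\varphi$ say that $\chi$ holds and that $V$ has exactly two elements.

All models $A$ of $\varphi$ satisfy $\td(A)\leq d$. By Lemma~\ref{lem:closure}, $\varphi^d$ therefore holds in exactly those structures that receive a homomorphism from a model of $\varphi$. So a CQ $q$ receives a non-injective homomorphism from a critical fitting $\G$-CQ if and only if $\varphi^d$ holds in $q$ for some singleton $V$. By Proposition~\ref{prop:critical}(1), a weakly most-general fitting $\G$-CQ exists if and only if
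\[
\chi\wedge\neg\exists V\,(|V|=1\wedge\varphi^d)
\]
has a model. All its models have treewidth at most $d$, so Theorem~\ref{thm:courcelle} applies.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\G$ be a minor-closed class of bounded treewidth that is closed under subdividing edges and adding leaves. The existence problem for weakly most-general fitting $\G$-CQs is decidable if some ladder is not in $\G$, and $\Sigma^0_1$-complete otherwise.
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:dec}. In the second case $\G$ contains all subdivided ladders. Theorem~\ref{thm:undec} gives hardness, and Theorem~\ref{thm:others} gives membership in $\Sigma^0_1$.
\end{proof}

\section{Conclusion}

Bounding the treewidth makes ordinary fitting easier, but from treewidth two on it makes the existence of weakly most-general fittings undecidable. Among the classes of Corollary~\ref{cor:dichotomy}, this happens exactly when the competing queries can be arbitrarily long ladders.

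Several questions remain. Our theorems do not cover outerplanar graphs, which include all ladders but not all their subdivisions, or planar graphs, whose treewidth is unbounded. The schema in our reduction grows with $k$, and we do not know whether a single binary relation suffices. Finally, we proved the decidability results for Boolean queries only and by means of MSO, which gives no useful complexity bounds. It would be interesting to determine the exact complexity of the decidable entries in Table~\ref{tab:summary}.

\end{document}
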